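\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}_0}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exactly Monotone Instruments from Scores of Independent Variants:\\
Optimal Cost and Complier Survival Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complier effects for a continuous instrumental variable (IV) require that raising the instrument moves nobody out of treatment. A weighted allele score can violate this requirement even when every variant satisfies it, and the resulting survival effect can have the wrong sign. We show how to remove the violation exactly and determine what this costs. Let the score be a sum over independent blocks of instruments, with known law and finite fourth moments. Suppose that linear IV gives nonnegative weight to every coordinatewise monotone response type, which is automatic for independent, positively weighted variants. We construct a randomized instrument that is exactly Gaussian and satisfies Imbens--Angrist monotonicity in every population of such types. Its mean squared distance from the score is at most a universal constant times the squared size of a single block's contribution, however many blocks there are. For every score of independent binary alleles whose weights are positive and at most its standard deviation, no Gaussian monotone instrument does better by more than a constant factor. Without the condition on linear IV, we determine the optimal distance up to an additive term of the same kind. The instrument yields a doubly robust estimator of complier survival effects that needs no estimate of an instrument density.
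\end{abstract}

\section{Introduction}

Instrumental variables make it possible to study the effect of a treatment on survival when some confounders are unmeasured. With a continuous instrument, one can estimate effects among the subjects who respond to a given change in the instrument, and trace how these effects vary with reluctance to be treated (Heckman and Vytlacil, 2005; Mauro et al., 2018; Kennedy et al., 2019). Lee, Kennedy, and Mitra (2020) developed nonparametric estimators of such effects for censored outcomes. The first example of a continuous instrument that they give is a genetic risk score.

All of these estimands rest on the monotonicity condition of Imbens and Angrist (1994), which amounts to a threshold model in the instrument (Vytlacil, 2002). A risk score, however, summarizes many instruments, and two genotypes with nearby scores typically differ in both directions. Mogstad et al.\ (2021) showed that monotonicity for several instruments essentially forces all subjects to trade one instrument against another in the same way. A more credible assumption is \emph{vector monotonicity}, under which each instrument separately pushes everyone in the same direction.

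Less can be learned under this weaker assumption. Mogstad et al.\ (2021) give conditions for two-stage least squares to have nonnegative weights, and Goff (2020) characterizes the subgroup effects identified by binary instruments. Sigstad (2024) finds that several averages of marginal treatment effects tolerate violations of monotonicity, although the marginal effects themselves lose their meaning. Small et al.\ (2017) show that a stochastic form of monotonicity is enough to interpret Wald ratios, but take that property as an assumption.

For a score, stochastic monotonicity is a question about conditioning on a sum. Efron (1965) proved that independent log-concave variables increase stochastically with their sum, and Saumard and Wellner (2018) treat dependent pairs. Efron's theorem covers an unweighted count of independent alleles. It does not cover unequal weights, for which the conclusion can fail badly (Example~\ref{ex:fail}).

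In this work we ask how far a score must be moved to make it exactly monotone. Let $S=\sum_j\xi_j$ be a centered sum over independent blocks, with variance $\sigma^2$, and suppose that linear IV based on $S$ has nonnegative weights under vector monotonicity. We construct a standard normal instrument $Z$ that satisfies the threshold model in every vector-monotone population and for which
\begin{equation}\label{eq:headline}
\E(\sigma Z-S)^2\le c\,\frac{\sum_j\E\xi_j^4}{\sum_j\E\xi_j^2},
\end{equation}
with $c$ universal. With $m$ bounded contributions of comparable range and variance, the correlation of $Z$ with the score is $1-O(1/m)$. Thus the condition that makes linear IV interpretable also makes the whole continuous-instrument model available, at a cost comparable to dropping a fixed number of variants. If monotonicity is not required, \eqref{eq:headline} is Rio's (2009) bound on the quadratic transport distance in the central limit theorem. Our result says that the same bound holds for a coupling in which the entire vector of instruments increases with the Gaussian variable.

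Section~\ref{sec:setting} gives the setting and an identification result. Section~\ref{sec:instrument} states the main theorem and describes the construction, and Section~\ref{sec:optimal} gives lower bounds. Section~\ref{sec:estimator} treats estimation under censoring. Proofs are in the Supporting Information.

\section{Setting}\label{sec:setting}

\subsection{Notation and data structure}

Let $\X$ be baseline covariates, $A\in\{0,1\}$ a treatment, $T$ an event time and $C$ a censoring time. Put $Y_t=\I(T>t)$ and $R=\I(T<C)$. The instruments form $m$ blocks, $G=(G_1,\dots,G_m)$ with $G_j\in\R^{d_j}$. A block may be one allele or a group of correlated variants. Vectors are ordered coordinatewise. We observe $n$ independent copies of $(\X,G,A,\min(T,C),R)$, and write $W=(\X,G,A)$.

An \emph{additive score} is $S=S(G)=\sum_j\xi_j$, where $\xi_j=\xi_j(G_j)$ is centered. Its variance is $\sigma^2>0$. For binary alleles with weights $w_j$ and frequencies $p_j=1-q_j\in(0,1)$, we have $\xi_j=w_j(G_j-p_j)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$.

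\subsection{Causal estimands}

Let $T^a$ be the event time under treatment $a$, with $Y_t^a=\I(T^a>t)$, and let $A(g)$ be the treatment taken when the instruments equal $g$. For a scalar instrument $Z$ with potential treatments $A^z$, the estimand of Lee et al.\ (2020) is
\begin{equation}\label{eq:estimand}
\psi^{\kappa}(t)=\E\left(Y_t^1-Y_t^0\mid A^{Z+\kappa}>A^{Z-\kappa}\right),\qquad\kappa>0.
\end{equation}
The next example shows what can happen if the score itself is used as $Z$.

\begin{example}\label{ex:fail}
There are no covariates and no censoring. Let $G_1,G_2$ be Bernoulli$(1/4)$ with weight 1 and let $G_3,\dots,G_m$ be Bernoulli$(1/2)$ with weight 3, all independent. Half of the subjects have $A(g)=\max(g_1,g_2)$ and $Y_t^0=Y_t^1=0$. The rest have $A(g)=g_1g_2$, $Y_t^0=0$ and $Y_t^1=1$. No allele discourages treatment, and treatment harms nobody.

With $y(s)=\E(Y_t\mid S=s)$ and $a(s)=\E(A\mid S=s)$, the usual identifying formula for $\kappa=1$ is
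\[
\E\{y(S+1)-y(S-1)\}\big/\E\{a(S+1)-a(S-1)\}.
\]
The convention used at the ends of the support is immaterial as $m\to\infty$. The uncentered score is congruent to $G_1+G_2$ modulo 3, and the residues $0,1,2$ have probabilities $9/16,6/16,1/16$. The contrast in treatment probability therefore tends to $5/16$ in the first group and to $-3/16$ in the second. The formula tends to $(-3/32)/(1/16)=-3/2$.
\end{example}

\subsection{Identification}

We make the following assumptions on the original instruments.
\begin{itemize}
\item[] (A1) Consistency: $A=A(G)$ and $T=T^A$.
\item[] (A2) Ignorability: $G\ind(T^0,T^1,A(\cdot))\mid\X$.
\item[] (A3) Exclusion restriction: the event time under $(g,a)$ is $T^a$ for every $g$.
\item[] (A4) Censoring: $R\ind T\mid W$. Alternatively, (A4*): $T\ind C\mid W$, with times in $\{1,2,\dots\}$.
\item[] (A5) Positivity: $\PP(R=1\mid W)>0$ under (A4), or $\PP(C>t\mid W)>0$ under (A4*).
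\item[] (A6) Vector monotonicity: $g\mapsto A(g)$ is nondecreasing for every subject.
\end{itemize}
The two censoring conditions are those of Lee et al.\ (2020), here stated given the full vector of instruments. Assumption (A6) allows the importance of each variant, and its interactions with the others, to differ between subjects.

\begin{definition}
A real random variable $Z$, defined jointly with $G$, is a \emph{monotone instrument} for $G$ if $(G,Z)$ has the law of $(\Gamma(Z),Z)$, where $z\mapsto\Gamma(z)$ is a random nondecreasing path independent of $Z$.
\end{definition}

When $G$ has finite support, this is equivalent to $\E\{u(G)\mid Z=z\}$ being nondecreasing for every nondecreasing $u$ (Kamae and Krengel, 1978). It is then exactly the condition under which no response type allowed by (A6) is discouraged by an increase in $Z$.

\begin{lemma}[Identification with a Gaussian monotone instrument]\label{lem:id}
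Assume (A1)--(A3) and (A6). Let $Z$ be generated from $(\X,G)$ by external randomization so that, given $\X$, it is a standard normal monotone instrument for $G$. Then the model has a representation with potential treatments $A^z$ such that $A=A^Z$, $z\mapsto A^z$ is nondecreasing, and $Z\ind(\X,T^0,T^1,(A^z)_{z\in\R})$. Moreover, with $\rho_\kappa(z)=2e^{-\kappa^2/2}\sinh(\kappa z)$,
\[
p_\kappa:=\PP(A^{Z+\kappa}>A^{Z-\kappa})=\E\{\rho_\kappa(Z)A\},\qquad
p_\kappa\,\psi^\kappa(t)=\E\{\rho_\kappa(Z)\PP(T>t\mid W)\}.
\]
If $p_\kappa>0$, then $\psi^\kappa(t)$ is identified under (A5) and either (A4) or (A4*).
\end{lemma}

The first conclusion is the threshold model itself. It therefore also supports contrasts between two fixed values of $Z$, local IV curves and marginal treatment effects.

\section{Proposed Monotone Instrument}\label{sec:instrument}

In this section and the next we suppress $\X$. When the law of $G$ differs across countably many covariate strata, the construction is applied within each stratum.

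\subsection{The cost of monotonicity}

Under (A1)--(A3), the linear IV estimand $\Cov(Y_t,S)/\Cov(A,S)$ weights a subject with response function $u$ in proportion to $\Cov\{u(G),S\}$. Define the \emph{defect} of the score by
\[
D=\sup\left\{-\Cov\{u(G),S\}:\ u\text{ bounded and nondecreasing},\ \Var u(G)\le1\right\}.
\]
Thus $0\le D\le\sigma$, and $D=0$ exactly when this covariance is nonnegative for all types allowed by (A6). For independent blocks and nondecreasing $\xi_j$, this holds if the blocks are scalar, or more generally associated in the sense of Esary et al.\ (1967).

Let $\eta_j$ be the $L^2$ projection of $\xi_j$ onto the nonincreasing functions of $G_j$, and put $\zeta_j=\xi_j-\eta_j$. The \emph{effective block size} $\ell$ is given by
\[
\ell^2=\sum_j\E\zeta_j^4\Big/\sum_j\E\zeta_j^2 .
\]

\begin{theorem}[Cost of exact monotonicity]\label{thm:main}
Let $G_1,\dots,G_m$ be independent, with arbitrary dependence inside each block, and let $\E\xi_j^4<\infty$. Then $D^2=\sum_j\E\eta_j^2$, and the following hold.
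\begin{enumerate}
\item[(i)] Every monotone instrument $Z'$ satisfies $\E(Z'-S)^2\ge D^2$.
\item[(ii)] Suppose that $s^2:=\sigma^2-D^2>0$. There is a standard normal monotone instrument $Z$ with
\[
\E(sZ-S)^2\le D^2+c\,\ell^2,
\]
where $c$ is a universal constant. Here $\ell^2\le16\sum_j\E\xi_j^4/s^2$. If $D=0$, then $\ell^2=\sum_j\E\xi_j^4/\sigma^2$. If each $\xi_j$ takes values in an interval of length $b$, then $\ell\le b$.
\end{enumerate}
\end{theorem}

For bounded contributions, the smallest mean squared change that makes a score monotone thus lies between $D^2$ and $D^2+cb^2$, for every $m$. The defect is computed by one isotonic regression in each block. Up to $cb^2$, negative linear IV weights are the only obstruction.

The theorem also bears on analyses that use the raw score. Suppose $D=0$, $v$ is $L$-Lipschitz and $B$ is any $[0,1]$-valued variable, such as $A$ or $Y_t$. Then
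\[
|\E\{v(S/\sigma)B\}-\E\{v(Z)B\}|\lesssim L\ell/\sigma .
\]
Smooth contrasts of the score are therefore close to the corresponding contrasts of an exactly monotone instrument. In Example~\ref{ex:fail}, the contrast varies on the scale of a single allele.

\subsection{Construction for independent binary alleles}

Theorem~\ref{thm:main} is proved by reduction to binary alleles, for which the instrument is explicit. Let the $G_j$ be independent Bernoulli$(p_j)$ variables and suppose that
\begin{equation}\label{eq:normal}
\sum_jw_j^2p_jq_j=1,\qquad0<w_j\le1,\qquad\eps^2:=\sum_jw_j^4p_jq_j .
\end{equation}
Put $K(\theta)=\log\E e^{\theta S}$ and $p_j(\theta)=1-q_j(\theta)=p_je^{\theta w_j}/(q_j+p_je^{\theta w_j})$. Let $V_1,\dots,V_m$ be independent, where $V_j$ has distribution function $p_j(\cdot)$. The vector $G^\theta=(\I(V_j<\theta))_{j\le m}$ increases with $\theta$, and its law has density $e^{\theta S-K(\theta)}$ with respect to that of $G$.

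The idea is to index this familiar coupling by the value of the score in place of $\theta$. When allele $j$ switches on, the score crosses the interval
\[
I_j=\left[S(G^{V_j}),\ S(G^{V_j})+w_j\right).
\]
These intervals are adjacent and appear in the order of the $V_j$. Let $\Gamma_0(z)=G^{V_j}$ for $z\in I_j$, and extend $\Gamma_0$ by the zero vector on the left and the vector of ones on the right. For an independent $Z_0\sim N(0,1)$, the score of $\Gamma_0(Z_0)$ is within one step of $Z_0$ whenever $Z_0$ lies in one of the intervals.

The law of $\Gamma_0(Z_0)$ is not quite that of $G$. We show that the discrepancy is small enough to be removed exactly by reweighting each path. Define
\begin{align*}
f(\theta,g)&=\I(|\theta|<1/\eps)\,e^{\theta S(g)-K(\theta)}\sum_j(1-g_j)w_jp_j(\theta)\{\Phi(S(g)+w_j)-\Phi(S(g))\},\\
f_0(\theta,g)&=\varphi(\theta-S(g)),\\
r(z)&=\sum_{j:\,|V_j|<1/\eps}\I(z\in I_j)\min\left\{2,\ \frac{f_0(V_j,G^{V_j})}{f(V_j,G^{V_j})}\right\}.
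\end{align*}

\medskip
\noindent\textbf{Algorithm 1} (instrument for a subject with $G=g$).
\begin{enumerate}
\item Draw $\theta\sim N(S(g),1)$. With probability $\min\{1,2f(\theta,g)/f_0(\theta,g)\}$, go to step 2. Otherwise return an independent $N(0,1)$ draw.
\item Draw an index $J$ with probabilities proportional to the summands of $f(\theta,g)$. Draw $Z_0$ from $N(0,1)$ restricted to $[S(g),S(g)+w_J)$.
\item Set $V_J=\theta$. For $j\ne J$, draw $V_j$ independently from its law, restricted to $(-\infty,\theta)$ if $g_j=1$ and to $(\theta,\infty)$ if $g_j=0$.
\item Return $Z=\Phi^{-1}\left(\int_{-\infty}^{Z_0}r\varphi\,\big/\int_{\R}r\varphi\right)$.
\end{enumerate}
The algorithm uses $O(m^2)$ elementary operations and evaluations of $\Phi$ and $\Phi^{-1}$. It does not use the treatment or the outcome.

\begin{proposition}[Binary alleles]\label{prop:binary}
Under \eqref{eq:normal}, Algorithm 1 returns a standard normal monotone instrument with $\E(Z-S)^2\lesssim\eps^2$.
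\end{proposition}

The reweighting is controlled by Talagrand's (1996) transport inequality, which Bobkov (2013) also used to derive Rio's bound. The reduction to binary alleles combines Strassen's (1965) coupling theorem with the representation of a centered law as a mixture of centered two-point laws, familiar from the Skorokhod embedding.

\subsection{Unknown allele frequencies}

The construction uses the law of $G$. For independent scalar instruments, a reference sample can take its place without any loss of exactness.

\begin{corollary}[Unknown law]\label{cor:ref}
Let $G_1,\dots,G_m$ be independent real variables with unknown laws. Let each $\xi_j$ be nondecreasing, known up to its centering, and valued in an interval of length $b$. Given $N-1\ge1$ independent reference copies of $G$, there is a rule not depending on the law of $G$ that returns a standard normal monotone instrument with
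\[
\E(\sigma Z-S)^2\lesssim b^2+\sigma^2/N .
\]
These statements are unconditional on the reference sample.
\end{corollary}

Since $\sigma^2\le mb^2/4$, it is enough to take $N\ge m$ to retain a cost of order $b^2$.

\section{Optimality of the instrument}\label{sec:optimal}

When $D=0$, part (i) of Theorem~\ref{thm:main} says nothing. The next result shows that the remaining term is also needed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $S$ be a score of independent binary alleles with positive weights.
\begin{enumerate}
\item[(i)] Suppose $\max_jw_j\le\sigma$. With the infimum taken over all standard normal monotone instruments,
\[
\frac{\sum_jw_j^4p_jq_j}{\sum_jw_j^2p_jq_j}\ \lesssim\ \inf_Z\E(\sigma Z-S)^2\ \lesssim\ \frac{\sum_jw_j^4p_jq_j}{\sum_jw_j^2p_jq_j}.
\]
\item[(ii)] Let $m\ge11$, let all $p_j=1/2$, and let the weights be $1,\dots,1,1/2$. Every monotone instrument $Z'$, whatever its distribution, satisfies $\E(Z'-S)^2\ge1/128$.
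\end{enumerate}
\end{theorem}

Part (i) gives the order of the optimal cost for each individual score. Part (ii) shows that giving up normality cannot improve the order in the worst case. It can help for special scores, since an unweighted count is already monotone by Efron's theorem.

\section{Estimation and asymptotic properties}\label{sec:estimator}

Suppose that $Z$ has been generated independently for each subject as in Lemma~\ref{lem:id}. Estimation then follows standard lines. Under (A4), let $\mu_t=\PP(T>t\mid W)$ and $\omega=\PP(R=1\mid W)$, and set
\[
\widetilde Y_t=\mu_t+R(Y_t-\mu_t)/\omega .
\]
Under (A4*), let $h_k=\PP(T=k\mid T\ge k,W)$ and $\omega_k=\PP(C>k\mid W)$. As in D\'iaz (2019), set
\[
\widetilde Y_t=\prod_{k=1}^t(1-h_k)-\sum_{k=1}^t\frac{\I(T\ge k,\,C>k)}{\omega_k}\{\I(T=k)-h_k\}\prod_{l=k+1}^t(1-h_l).
\]
Both expressions are observable. Let $\gamma_t(\X,z)$ and $\pi(\X,z)$ be working regressions of $Y_t$ and $A$ on $(\X,Z)$, and let $\Theta$ collect all nuisance functions. Define
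\begin{align*}
M(t;\Theta)&=\rho_\kappa(Z)\{\widetilde Y_t-\gamma_t(\X,Z)\}+\gamma_t(\X,Z+\kappa)-\gamma_t(\X,Z-\kappa),\\
\Pi(\Theta)&=\rho_\kappa(Z)\{A-\pi(\X,Z)\}+\pi(\X,Z+\kappa)-\pi(\X,Z-\kappa).
\end{align*}
The estimator is $\hat\psi^\kappa(t)=\PP_nM(t;\hat\Theta)/\PP_n\Pi(\hat\Theta)$, where $\PP_n$ is the empirical measure. It has the form proposed by Lee et al.\ (2020), with their estimated density ratios replaced by the known function $\rho_\kappa$.

Let $\|v\|^2=\PP[\{1+\rho_\kappa(Z)^2\}v^2]$, and consider the following conditions.
\begin{itemize}
\item[] (C1) $\hat\Theta$ is cross-fitted over a fixed number of equal folds (Chernozhukov et al., 2018). All fitted functions lie in $[0,1]$, and the fitted censoring probabilities are bounded below by a positive constant.
\item[] (C2) Each fitted function converges in probability in $\|\cdot\|$ to a fixed limit. These limits are denoted by $\bar\Theta$.
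\end{itemize}

\begin{theorem}[Asymptotic distribution of $\hat\psi^\kappa(t)$]\label{thm:asy}
Fix the data distribution, $t$ and $\kappa$. Assume the conditions of Lemma~\ref{lem:id}, $p_\kappa>0$, (A4) or (A4*), (A5), (C1) and (C2). Then
\[
\hat\psi^\kappa(t)-\psi^\kappa(t)=p_\kappa^{-1}(\PP_n-\PP)\{M(t;\bar\Theta)-\psi^\kappa(t)\Pi(\bar\Theta)\}+O_{\PP}(\mathcal R_n)+o_{\PP}(n^{-1/2}).
\]
Here $\mathcal R_n$ is the largest value over folds of $\|\hat\omega-\omega\|\,\|\hat\mu_t-\mu_t\|$ under (A4), and of $\sum_{k\le t}\|\hat\omega_k-\omega_k\|\,\|\hat h_k-h_k\|$ under (A4*).
\end{theorem}

The estimator is thus consistent if either the outcome or the censoring model is, and it is asymptotically normal if $\mathcal R_n=o_{\PP}(n^{-1/2})$. The regressions $\gamma_t$ and $\pi$ may both be wrong.

\section{Discussion}

Monotonicity in a vector of instruments requires nearly homogeneous responses to them. Our results show that a suitable scalar summary need not require this. For a score built from many small independent blocks with nonnegative linear IV weights, a nearly identical instrument satisfies the threshold model under vector monotonicity alone.

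The instrument is randomized, and complier status depends on the auxiliary path $\Gamma$ as well as on the subject. The estimand \eqref{eq:estimand} is therefore an average of individual effects weighted by each subject's probability of complying, as in Small et al.\ (2017). Nothing here repairs a failure of the exclusion restriction.

Several questions remain. The universal constant obtained from our proof is very large, and we have not studied the algorithm numerically. Theorem~\ref{thm:asy} treats a known instrument law, and does not cover the dependence between subjects that a shared reference sample would create. Finally, independence between blocks only approximates linkage disequilibrium. It would be useful to extend Theorem~\ref{thm:main} to weakly dependent blocks and to nonadditive scores.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
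Bobkov, S.~G. (2013). Entropic approach to E. Rio's central limit theorem for $W_2$ transport distance. \emph{Statistics and Probability Letters} \textbf{83}, 1644--1648.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} \textbf{21}, C1--C68.

D\'iaz, I. (2019). Statistical inference for data-adaptive doubly robust estimators with survival outcomes. \emph{Statistics in Medicine} \textbf{38}, 2735--2748.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics} \textbf{36}, 272--279.

Esary, J.~D., Proschan, F., and Walkup, D.~W. (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics} \textbf{38}, 1466--1474.

Goff, L. (2020). A vector monotonicity assumption for multiple instruments. arXiv:2009.00553.

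Heckman, J.~J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} \textbf{73}, 669--738.

Imbens, G.~W. and Angrist, J.~D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} \textbf{62}, 467--475.

Kamae, T. and Krengel, U. (1978). Stochastic partial ordering. \emph{Annals of Probability} \textbf{6}, 1044--1049.

Kennedy, E.~H., Lorch, S., and Small, D.~S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. \emph{Journal of the Royal Statistical Society, Series B} \textbf{81}, 121--143.

Lee, Y., Kennedy, E.~H., and Mitra, N. (2020). Doubly robust nonparametric instrumental variable estimators for survival outcomes. arXiv:2007.12973.

Mauro, J.~A., Kennedy, E.~H., and Nagin, D. (2018). Instrumental variable methods using dynamic interventions. arXiv:1811.01301.

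Mogstad, M., Torgovitsky, A., and Walters, C.~R. (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. \emph{American Economic Review} \textbf{111}, 3663--3698.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{45}, 802--817.

Saumard, A. and Wellner, J.~A. (2018). Efron's monotonicity property for measures on $\R^2$. \emph{Journal of Multivariate Analysis} \textbf{166}, 212--224.

Sigstad, H. (2024). Marginal treatment effects and monotonicity. arXiv:2404.03235.

Small, D.~S., Tan, Z., Ramsahai, R.~R., Lorch, S.~A., and Brookhart, M.~A. (2017). Instrumental variable estimation with a stochastic monotonicity assumption. \emph{Statistical Science} \textbf{32}, 561--579.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} \textbf{36}, 423--439.

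Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} \textbf{6}, 587--600.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. \emph{Econometrica} \textbf{70}, 331--341.
\par\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supporting Information}\end{center}

\section{Proofs}

We use two published results.
\begin{itemize}
\item \emph{Strassen (1965).} If two probability laws on $\R^d$ satisfy $\int u\,dP\le\int u\,dP'$ for all bounded nondecreasing $u$, then they have a coupling concentrated on $\{(g,g'):g\le g'\}$.
\item \emph{Talagrand (1996).} If $Z_0$ has probability density $a\varphi$ and distribution function $F$, then $\E\{\Phi^{-1}(F(Z_0))-Z_0\}^2\le2\int(a\log a)\varphi$.
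\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $\mathcal U=(T^0,T^1,A(\cdot))$. Draw $(\X,\mathcal U)$ from its law. Given $\X$, draw $(\Gamma,Z)$ independently of $\mathcal U$, and put $G=\Gamma(Z)$. By (A2) and the external randomization, this reproduces the law of $(\X,\mathcal U,G,Z)$. Given $(\X,\mathcal U,\Gamma)$, the variable $Z$ is standard normal. Hence $A^z=A(\Gamma(z))$ has the stated properties, by (A1) and (A6).

For bounded $v$, a change of variables gives $\E\{v(Z+\kappa)-v(Z-\kappa)\}=\E\{\rho_\kappa(Z)v(Z)\}$. Apply this given $(\mathcal U,\Gamma)$, with $v(z)=A^z$ and with $v(z)=Y_t^0+A^z(Y_t^1-Y_t^0)$. Since $A^{Z+\kappa}-A^{Z-\kappa}=\I(A^{Z+\kappa}>A^{Z-\kappa})$, we obtain $\E\{\rho_\kappa(Z)A\}=p_\kappa$ and $\E\{\rho_\kappa(Z)Y_t\}=p_\kappa\psi^\kappa(t)$.

External randomization gives $Z\ind(T,C)\mid W$, so $Y_t$ may be replaced by $\PP(T>t\mid W)$. This equals $\E(Y_t\mid W,R=1)$ under (A4). Under (A4*) it is determined by the hazards $h_k=\PP(T=k\mid T\ge k,C>k,W)$, $k\le t$.
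\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Write $v_j=w_j^2p_jq_j$, $\theta_0=1/\eps$, $L_\theta=e^{\theta S-K(\theta)}$ and $L^0_\theta=e^{\theta S-\theta^2/2}$. Let $P$ be the law of $G$ and let $\E_\theta$ be expectation under $L_\theta P$. We have $\eps\le1$, and $\sum_jw_jv_j\le\eps$ by Cauchy--Schwarz. By convexity,
\begin{equation}\label{eq:elem}
|e^y-1|\le we^a\qquad\text{if }a\ge0,\ 0\le w\le1,\ |y|\le wa .
\end{equation}

\emph{Step 1: bounds under tilting.} The logarithms of $p_j(\theta)$, $q_j(\theta)$ and $p_j(\theta)q_j(\theta)$ all have derivatives bounded by $w_j$ in absolute value. Since $K''(\theta)=\sum_jw_j^2p_j(\theta)q_j(\theta)$, inequality \eqref{eq:elem} and Jensen's inequality give
\[
|K''(\theta)-1|\le\eps e^{|\theta|},\qquad K''(\theta)\ge\sum_jv_je^{-|\theta|w_j}\ge e^{-\eps|\theta|}.
\]
As $K(0)=K'(0)=0$, the first bound yields
\begin{equation}\label{eq:K1}
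|K(\theta)-\theta^2/2|\le\eps e^{2|\theta|}.
\end{equation}
The second yields $K'(\theta)\ge\theta/2$ on $[0,\theta_0]$. Consequently
\begin{equation}\label{eq:K2}
e^{K(\theta-14)-K(\theta)}\lesssim e^{-7\theta},\qquad0\le\theta\le\theta_0 .
\end{equation}
For $\theta\ge14$ this follows from $K(\theta)-K(\theta-14)\ge14K'(\theta-14)$, and for $\theta<14$ it follows from \eqref{eq:K1}. The same bound holds for the function $\theta\mapsto K(-\theta)$.

For $k=2,3,4$, let $U_k(g)=\sum_j(1-g_j)p_jw_j^k$. Then $\E_\theta U_k=\sum_jv_jw_j^{k-2}q_j(\theta)/q_j$, so for every real $\theta$,
\[
|\E_\theta U_2-1|\le\eps e^{|\theta|},\qquad\E_\theta U_3\le\eps e^{|\theta|},\qquad\E_\theta U_4\le\eps^2e^{|\theta|}.
\]
By independence, $\Var_\theta U_k=\sum_jp_j^2w_j^{2k}p_j(\theta)q_j(\theta)\le\eps^2e^{|\theta|}$. Thus $\Delta:=\eps^2+(U_2-1)^2+U_3^2+U_4$ satisfies
\begin{equation}\label{eq:Delta}
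\E_\theta\Delta\le6\eps^2e^{2|\theta|}.
\end{equation}

We claim that
\begin{equation}\label{eq:master}
\int_{-\theta_0}^{\theta_0}\E\left\{(L_\theta+L_\theta^0)\varphi(S)e^{4|S|+4|\theta|}\Delta\right\}d\theta\lesssim\eps^2 .
\end{equation}
Take $0\le\theta\le\theta_0$. Since $\varphi(x)e^{4|x|}\lesssim e^{-14x}$, the bounds \eqref{eq:K2} and \eqref{eq:Delta} give
\[
\E\{L_\theta\varphi(S)e^{4|S|}\Delta\}\lesssim e^{K(\theta-14)-K(\theta)}\E_{\theta-14}\Delta\lesssim\eps^2e^{-5\theta}.
\]
Also $L_\theta^0\varphi(S)e^{4|S|}=\varphi(S-\theta)e^{4|S|}\lesssim e^{4\theta}e^{9(S-\theta)}$, so
\[
\E\{L^0_\theta\varphi(S)e^{4|S|}\Delta\}\lesssim e^{-5\theta}e^{K(9)}\E_9\Delta\lesssim\eps^2e^{-5\theta}.
\]
For negative $\theta$, reverse the signs of $14$ and $9$. Multiplying by $e^{4|\theta|}$ and integrating proves \eqref{eq:master}.

\emph{Step 2: the path before reweighting.} Let $V=(V_1,\dots,V_m)$ have its product law, and let $Z_0\sim N(0,1)$ be independent of $V$. Let $\mathcal E$ be the event that $Z_0\in I_J$ for an index $J$ with $|V_J|<\theta_0$. For $g_j=0$,
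\begin{equation}\label{eq:edge}
\PP(V_j\in d\theta,\ G^{V_j}=g)=w_jp_j(\theta)L_\theta(g)P(g)\,d\theta,
\end{equation}
because $p_j'(\theta)=w_jp_j(\theta)q_j(\theta)$. Hence, on $\mathcal E$, the pair $(V_J,\Gamma_0(Z_0))$ has subprobability density $f$ with respect to $d\theta\times P$. We prove three estimates:
\begin{equation}\label{eq:three}
\begin{gathered}
\PP(\mathcal E^c)\lesssim\eps^2,\qquad
\E\left[\{Z_0-S(\Gamma_0(Z_0))\}^2\,\I(\mathcal E)\right]\lesssim\eps^2,\\
\int_\R\E\left\{(1+S^2)(\sqrt f-\sqrt{f_0})^2\right\}d\theta\lesssim\eps^2 .
\end{gathered}
\end{equation}

Almost surely, $\mathcal E$ is the event $S(G^{-\theta_0})\le Z_0<S(G^{\theta_0})$. By Markov's inequality and \eqref{eq:K2},
\[
\PP\{Z_0\ge S(G^{\theta_0})\}\le\E e^{14Z_0}\;\E_{\theta_0}e^{-14S}\lesssim e^{-7/\eps}\lesssim\eps^2 .
\]
The other tail is bounded in the same way, which gives the first estimate.

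By \eqref{eq:edge}, the second quantity in \eqref{eq:three} equals
\[
\int_{-\theta_0}^{\theta_0}\E\Big\{L_\theta\sum_j(1-G_j)w_jp_j(\theta)\int_0^{w_j}x^2\varphi(S+x)\,dx\Big\}d\theta
\le\int_{-\theta_0}^{\theta_0}\E\{L_\theta\varphi(S)e^{|\theta|+|S|}U_4\}\,d\theta .
\]
This is $\lesssim\eps^2$ by \eqref{eq:master}.

For the third estimate, first let $|\theta|<\theta_0$. Then $f_0=L^0_\theta\varphi(S)$ and $f=L_\theta\varphi(S)\Lambda$, where
\[
\Lambda=\sum_j(1-g_j)w_jp_j\int_0^{w_j}\frac{p_j(\theta)}{p_j}e^{-Sx-x^2/2}\,dx .
\]
The logarithm of the integrand is at most $w_j(|\theta|+|S|+1)$ in absolute value. So \eqref{eq:elem} gives $|\Lambda-U_2|\le e^{|\theta|+|S|+1}U_3$. We use $|\sqrt\Lambda-1|\le|\Lambda-1|$ and $(e^{x/2}-e^{y/2})^2\le(x-y)^2(e^x+e^y)/4$. Together with \eqref{eq:K1}, these give
\begin{align*}
(\sqrt f-\sqrt{f_0})^2&\le\varphi(S)\left[2L_\theta(\Lambda-1)^2+\tfrac12\{K(\theta)-\theta^2/2\}^2(L_\theta+L_\theta^0)\right]\\
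&\lesssim(L_\theta+L^0_\theta)\varphi(S)e^{2|S|+4|\theta|}\Delta .
\end{align*}
Since $1+S^2\le e^{2|S|}$, the range $|\theta|<\theta_0$ is covered by \eqref{eq:master}. On the remaining range $f=0$. With $N_0$ an independent standard normal variable, that range contributes
\[
\E\{(1+S^2)\I(|S+N_0|\ge1/\eps)\}\le\eps^2\E\{(1+S^2)(S+N_0)^2\}\lesssim\eps^2,
\]
because $\E S^4\le3+\eps^2$. This proves \eqref{eq:three}.

\emph{Step 3: restoring the exact law.} We define the law of $(\Gamma,Z)$ as the sum of two subprobability measures.

The first, $Q_1$, is obtained by weighting the law of $(V,Z_0)$ by $r(Z_0)$. Put $\bar r=\int r\varphi$, which is a function of $V$. Under $Q_1$, the conditional law of $Z_0$ given $V$ has density $r\varphi/\bar r$. Let $F_V$ be its distribution function, and set
\[
Z=\Phi^{-1}(F_V(Z_0)),\qquad\Gamma(z)=\Gamma_0\left(F_V^{-1}(\Phi(z))\right).
\]
Then $Z$ is standard normal given $V$. The path $\Gamma$ is nondecreasing and determined by $V$, and $\Gamma(Z)=\Gamma_0(Z_0)$ almost everywhere. Under $Q_1$, the pair $(V_J,\Gamma(Z))$ has density $\min(f_0,2f)$ with respect to $d\theta\times P$.

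Under the second measure, $Q_2$, the path is constant. Its value has density $\int(f_0-2f)_+\,d\theta$ with respect to $P$, and $Z$ is an independent standard normal variable.

Since $\int f_0\,d\theta=1$, the sum $Q_1+Q_2$ is a probability law under which $\Gamma(Z)\sim P$. Each summand is the product of a measure on paths with $N(0,1)$. Therefore $Z$ is a standard normal monotone instrument.

Step 1 of Algorithm 1 draws $\theta$ and chooses between $Q_1$ and $Q_2$ given $G=g$. The weight $r(Z_0)$ depends only on $(V_J,\Gamma_0(Z_0))$, so it does not alter the conditional law of the other variables given this pair. By \eqref{eq:edge}, steps 2 and 3 draw from that law. The algorithm thus samples $Z$ given $G$.

\emph{Step 4: the cost.} If $f_0>2f$, then $f_0\le12(\sqrt f-\sqrt{f_0})^2$. So the contribution of $Q_2$ to $\E(Z-S)^2$ is
\[
\int\E\{(1+S^2)(f_0-2f)_+\}\,d\theta\lesssim\eps^2
\]
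by \eqref{eq:three}. Since $r\le2$, the same display gives $\int(Z_0-S)^2\,dQ_1\lesssim\eps^2$.

It remains to compare $Z$ with $Z_0$. Apply Talagrand's inequality given $V$. Then use $\bar r\log\bar r\ge\bar r-1$ and $x\log x-x+1\le(x-1)^2$. With expectations taken under the unweighted law of $(V,Z_0)$,
\[
\int(Z-Z_0)^2\,dQ_1\le2\,\E\Big\{\int(r\log r)\varphi-\bar r\log\bar r\Big\}\le2\,\E\{r(Z_0)-1\}^2 .
\]
Finally,
\[
\E\{r(Z_0)-1\}^2=\PP(\mathcal E^c)+\int\E\left[f\,\{\min(2,f_0/f)-1\}^2\right]d\theta .
\]
The expression in square brackets equals $(f_0-f)^2/f$ when $f_0\le2f$, and equals $f$ otherwise. In both cases it is at most $6(\sqrt f-\sqrt{f_0})^2$. The proposition now follows from \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the projection.} The square-integrable nonincreasing functions of $G_j$ form a closed convex cone, provided infinite values are allowed on null sets. The projection $\eta_j$ therefore satisfies
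\begin{equation}\label{eq:cone}
\E(\zeta_j\eta_j)=0,\qquad\E\{\zeta_ju(G_j)\}\ge0\quad\text{for all nondecreasing }u\in L^2 .
\end{equation}
If $v$ is bounded and Lipschitz, then $\eta_j\pm\lambda v(\eta_j)$ lies in the cone for small $\lambda>0$. Hence $\E\{\zeta_jv(\eta_j)\}=0$, and so $\eta_j=\E(\xi_j\mid\eta_j)$. It follows that $\eta_j$ and $\zeta_j$ are centered and that $\E\zeta_j^4\le16\,\E\xi_j^4$. If $\xi_j$ lies in an interval of length $b$, then $|\zeta_j|\le b$.

Put $\eta=\sum_j\eta_j$ and $H=\sum_j\zeta_j$, so that $S=H+\eta$ and $\E(H\eta)=0$. Let $u$ be bounded and nondecreasing. By independence, $\E\{u(G)\mid G_j\}$ is nondecreasing, so $\Cov\{u(G),H\}\ge0$ by \eqref{eq:cone}. Cauchy--Schwarz then gives $D^2\le\E\eta^2$. Taking $-u$ proportional to a sum of truncations of the $\eta_j$ gives the reverse inequality. Thus $D^2=\sum_j\E\eta_j^2$ and $s^2=\sum_j\E\zeta_j^2$. The stated facts about $\ell$ follow.

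\emph{Step 2: part (i).} We may assume that $Z'$ is square-integrable. Given $\Gamma$, each $\eta_j(\Gamma_j(Z'))$ is a nonincreasing function of $Z'$. Since $Z'\ind\Gamma$ and $\eta$ is centered, Chebyshev's association inequality gives $\E(\eta Z')\le0$. Hence $D^2\le\E\{\eta(S-Z')\}\le D\{\E(S-Z')^2\}^{1/2}$.

\emph{Step 3: binary alleles with arbitrary positive weights.} We first remove the restriction $w_j\le1$ from Proposition~\ref{prop:binary}, keeping $\sigma=1$ and $\eps^2=\sum_jw_j^4p_jq_j$. If $\eps^2\ge1/8$, an independent standard normal $Z$ has cost $2\le16\eps^2$. Otherwise, the alleles with $w_j>1/2$ contribute variance at most $4\eps^2<1/2$. The score $S_1$ of the other alleles then has standard deviation $\sigma_1>1/2$. Apply Proposition~\ref{prop:binary} to $S_1/\sigma_1$, and hold the omitted alleles constant along the path. The three terms in
\[
Z-S=(\sigma_1Z-S_1)+(1-\sigma_1)Z-(S-S_1)
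\]
each have second moment $\lesssim\eps^2$. After rescaling, every positively weighted score of independent binary alleles therefore has a standard normal monotone instrument with
\begin{equation}\label{eq:anybinary}
\E(\sigma Z-S)^2\lesssim\min\Big\{\sigma^{-2}\sum_jw_j^4p_jq_j,\ \sigma^2\Big\}.
\end{equation}
The second bound in the minimum holds for any standard normal $Z$.

\emph{Step 4: reduction to ordered pairs.} Let $P_j$ be the law of $G_j$. The measures $\zeta_j^-P_j$ and $\zeta_j^+P_j$ have equal mass. By \eqref{eq:cone} and Strassen's theorem, they are the marginals of a measure $\nu_j$ on $\{(g,g'):g\le g'\}$. Write $\alpha=-\zeta_j(g)$ and $\beta=\zeta_j(g')$, which are positive $\nu_j$-almost everywhere.

Let $\Xi_j$ be a random pair whose law is the sum of $(1/\alpha+1/\beta)\nu_j$ and the image of $\I(\zeta_j=0)P_j$ on the diagonal. Its total mass is $P_j(\zeta_j<0)+P_j(\zeta_j>0)+P_j(\zeta_j=0)=1$. Given an off-diagonal pair $(g,g')$, select $g'$ with probability $p=\alpha/(\alpha+\beta)$, and select $g$ otherwise. Given a diagonal pair, select its common value. Since $(1/\alpha+1/\beta)p=1/\beta$ and $(1/\alpha+1/\beta)(1-p)=1/\alpha$, the selected point has law $P_j$. We realize $G_j$ in this way, independently across $j$.

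Given $\Xi=(\Xi_1,\dots,\Xi_m)$, the vector $G$ is a nondecreasing function of independent Bernoulli variables. The sum $H$ is their centered score, with weights $w=\alpha+\beta$. For each off-diagonal pair, with $q=1-p$,
\[
w^4pq\le4w^4pq(p^3+q^3)=4\,\E(\zeta_j^4\mid\Xi).
\]
Let $s_\Xi^2=\sum_j\E(\zeta_j^2\mid\Xi_j)$. Apply \eqref{eq:anybinary} given $\Xi$, using a constant path if $s_\Xi=0$. The construction is explicit, and hence measurable in $\Xi$. It gives a nondecreasing path $\Gamma$ and a variable $Z$ that is standard normal given $(\Xi,\Gamma)$, with $G=\Gamma(Z)$. So $Z$ is a standard normal monotone instrument for $G$, and
\begin{equation}\label{eq:cond}
\E\{(s_\Xi Z-H)^2\mid\Xi\}\lesssim\min\Big\{s_\Xi^{-2}\sum_j\E(\zeta_j^4\mid\Xi),\ s_\Xi^2\Big\}.
\end{equation}

We have $\E s_\Xi^2=s^2$ and $\Var(s_\Xi^2)\le\sum_j\E\zeta_j^4=\ell^2s^2$. Therefore
\[
\PP(s_\Xi^2<s^2/2)\le4\ell^2/s^2,\qquad\E(s_\Xi-s)^2\le\Var(s_\Xi^2)/s^2\le\ell^2 .
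\]
Use the first bound in \eqref{eq:cond} on $\{s_\Xi^2\ge s^2/2\}$ and the second on its complement. This gives $\E(s_\Xi Z-H)^2\lesssim\ell^2$, and hence $\E(sZ-H)^2\lesssim\ell^2$.

Finally, $\int\{\eta_j(g')-\eta_j(g)\}\,d\nu_j=\E(\zeta_j\eta_j)=0$, and the integrand is nonpositive. So $\eta_j$ takes the same value at both points of almost every pair, and $\eta$ is a function of $\Xi$. Since $\E(sZ-H\mid\Xi)=0$,
\[
\E(sZ-S)^2=\E(sZ-H)^2+D^2 .
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ref}]
Pool the subject's vector with the reference vectors, and let $\hat P_j$ be the empirical law of the $N$ values of coordinate $j$. By exchangeability within coordinates and independence between them, $G$ has law $\prod_j\hat P_j$ given $(\hat P_1,\dots,\hat P_m)$. Let $\hat\mu$ and $\hat\sigma^2=\sum_j\hat\sigma_j^2$ be the mean and variance of $S$ under this law. The score $S-\hat\mu$ does not depend on the unknown centering, and its defect is zero.

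Apply Theorem~\ref{thm:main} to this conditional law, using a constant path if $\hat\sigma=0$. The resulting $Z$ is standard normal given the empirical laws and the path. It is therefore a standard normal monotone instrument unconditionally, and $\E(\hat\sigma Z+\hat\mu-S)^2\lesssim b^2$.

Now $\E\hat\mu^2=\sigma^2/N$ and $\E\hat\sigma^2=(1-1/N)\sigma^2$. The $\hat\sigma_j^2$ are independent and at most $b^2/4$, so $\Var\hat\sigma^2\le b^2\sigma^2/4$. Thus $\E(\hat\sigma-\sigma)^2\le\E(\hat\sigma^2-\sigma^2)^2/\sigma^2\le b^2/4+\sigma^2/N^2$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Rescale so that \eqref{eq:normal} holds. The upper bound is Proposition~\ref{prop:binary}. For the lower bound, let $Z$ be any standard normal monotone instrument and put $\delta^2=\E(Z-S)^2$. There are thresholds $z_j\in[-\infty,\infty]$, jointly independent of $Z$, such that $G_j=\I(Z>z_j)$ almost surely. The function
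\[
y(z)=\sum_jw_j\{\I(z>z_j)-p_j\}-z
\]
has slope $-1$ between its jumps, and $\delta^2=\E\int y^2\varphi$.

Let $\chi(x)=\int_0^x\min(u^2,1)\,du$ and $\Psi=\Phi(1-\Phi)$. We have $|\chi(x)|\le x^2$ and $0\le\chi'(x)\le x^2$, and $\chi(x+w)-\chi(x)\ge w^3/12$ for $0\le w\le1$. We also have $\Psi\le2\varphi$ and $|\Psi'|\le\varphi$. The function $\Psi(z)\chi(y(z))$ vanishes at $\pm\infty$, so the sum of its jumps is minus the integral of its derivative. Treating simultaneous jumps one after another,
\[
\frac1{12}\sum_jw_j^3\Psi(z_j)\le\int\{\Psi\chi'(y)-\Psi'\chi(y)\}\,dz\le3\int y^2\varphi .
\]

Put $u=2\Phi-1$. Then $\Psi(x)=\int_x^\infty u\varphi$ and $\E u(Z)=0$, so $\E\Psi(z_j)=\E\{(G_j-p_j)u(Z)\}$. With $B=\sum_jw_j^2\xi_j$, we obtain $\E\{Bu(Z)\}\le36\delta^2$. Since $u$ is 1-Lipschitz and $\E B^2\le\eps^2$,
\[
\E\{Bu(S)\}\le36\delta^2+\eps\delta .
\]

On the other hand, $S_{-j}=S-\xi_j$ satisfies $\PP(|S_{-j}|\le2)\ge3/4$ by Chebyshev's inequality. Hence
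\[
\E\{\xi_ju(S)\}=w_jp_jq_j\,\E\{u(S_{-j}+w_jq_j)-u(S_{-j}-w_jp_j)\}\ge\tfrac32\varphi(3)\,w_j^2p_jq_j .
\]
Multiplying by $w_j^2$ and summing gives $\tfrac32\varphi(3)\eps^2\le36\delta^2+\eps\delta$. Therefore $\eps\lesssim\delta$.

(ii) Add the same constant to $Z'$ and to the score, so that the score becomes $S'=B+G_m/2$ with $B\sim\text{Binomial}(m-1,1/2)$. Every atom of $B$ has mass at most $\binom{10}{5}2^{-10}<1/4$. Put $\alpha=\PP(|Z'-S'|\ge1/4)$.

Rounding $Z'$ to the nearest multiple of $1/2$ recovers $G_m$ with error probability at most $\alpha$. The Bayes rule for predicting $G_m$ from $Z'$ does at least as well. Since $\PP(G_m=1\mid Z'=z)$ is nondecreasing, the Bayes rule can be taken to be a nondecreasing $\{0,1\}$-valued function. It is then constant on all but at most one of the disjoint intervals $(k-1/4,k+3/4)$, $k\in\mathbb Z$.

When $|Z'-S'|<1/4$, the variable $Z'$ lies in the interval with $k=B$. So the Bayes rule agrees with a function of $B$ outside an event of probability at most $\alpha+1/4$. Any $\{0,1\}$-valued function of $B$ differs from $G_m$ with probability $1/2$. Thus $1/2\le2\alpha+1/4$, and $\E(Z'-S')^2\ge\alpha/16\ge1/128$.
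\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asy}]
Work in one fold, conditionally on its training data. Since $Z$ is standard normal given $\X$, the terms involving $\hat\gamma_t$ and $\hat\pi$ have total mean zero in $M$ and in $\Pi$. Since $Z\ind(T,C)\mid W$, Lemma~\ref{lem:id} gives
\[
\PP\,\Pi(\hat\Theta)=p_\kappa,\qquad\PP\,M(t;\hat\Theta)=p_\kappa\psi^\kappa(t)+\PP\{\rho_\kappa(Z)\hat B(W)\},
\]
where $\hat B(W)$ is the conditional mean of the fitted $\widetilde Y_t$ minus $\PP(T>t\mid W)$.

Under (A4), $\hat B=(\omega/\hat\omega-1)(\mu_t-\hat\mu_t)$. Under (A4*), put $c_k=\prod_{l<k}(1-h_l)\prod_{l=k+1}^t(1-\hat h_l)\in[0,1]$. The telescoping identity
\[
\prod_{k\le t}(1-\hat h_k)-\prod_{k\le t}(1-h_k)=\sum_{k\le t}c_k(h_k-\hat h_k)
\]
gives $\hat B=\sum_{k\le t}c_k(1-\omega_k/\hat\omega_k)(h_k-\hat h_k)$. In both cases, (C1) and Cauchy--Schwarz bound $|\PP(\rho_\kappa\hat B)|$ by a constant times $\mathcal R_n$.

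By (C1), $\widetilde Y_t$ is bounded and Lipschitz in the values of the nuisance functions. For any function $v$,
\[
\PP\{v(\X,Z\pm\kappa)^2\}=\PP\{e^{\pm\kappa Z-\kappa^2/2}v(\X,Z)^2\}\le2\|v\|^2,
\]
because $e^{\pm\kappa z-\kappa^2/2}\le1+|\rho_\kappa(z)|$. So (C2) implies that $M(t;\hat\Theta)$ and $\Pi(\hat\Theta)$ converge in $L^2(\PP)$, in probability, to their values at $\bar\Theta$. By the conditional Chebyshev inequality, replacing $\hat\Theta$ by $\bar\Theta$ in the centered fold averages changes them by $o_{\PP}(n^{-1/2})$. Summing over folds,
\[
\PP_n\{M(t;\hat\Theta)-\psi^\kappa(t)\Pi(\hat\Theta)\}=(\PP_n-\PP)\{M(t;\bar\Theta)-\psi^\kappa(t)\Pi(\bar\Theta)\}+O_{\PP}(\mathcal R_n)+o_{\PP}(n^{-1/2}).
\]
Dividing by $\PP_n\Pi(\hat\Theta)=p_\kappa+o_{\PP}(1)$ completes the proof.
\end{proof}

\end{document}
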